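# A Cube-Root Law for the Semismooth Predictor Corrector Method with Applications in Long-Horizon Model Predictive Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** The semismooth predictor-corrector (SSPC) method follows the solution of a parameterized nonlinear program by solving linear systems, and it can cross many active set changes in one step. This paper determines how the number of steps grows with the prediction horizon $N$. We consider uniformly regular optimal control problems with randomly perturbed constraint bounds. A step fails with probability at most cubic in the $\ell^3$ norm of the parameter change, up to a tolerance term, with a constant independent of $N$. Consequently, a reference change affecting every stage takes $O(N^{1/2})$ steps on a uniform grid and an expected $O(N^{1/3})$ steps with bisection. Each step uses $O(\log\log(1/\varepsilon))$ linear solves at tolerance $\varepsilon$. An example with order $N$ active set changes shows that both exponents are sharp, the second even for grids chosen with hindsight. A dimension-free bound is also proved for bound-constrained quadratic programs without stage structure.

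## I. Introduction

In model predictive control (MPC), a new reference can change the status of constraints at each of the $N$ stages of the horizon. A parametric active set method [2] visits these changes one at a time. The SSPC method of Liao-McPherson, Nicotra and Kolmanovsky [1] instead cuts the segment between the old and new parameters into $M$ equal pieces. On each piece it performs an Euler prediction followed by semismooth Newton corrections. In [1], $M$ is set by tuning, and adaptive steps are suggested as an improvement. How must $M$ grow with $N$, and how much can adaptivity save?

Existing tracking results do not answer this. The bounds of [1] hold in neighbourhoods of unspecified size. In [3] each step solves linearized variational inequalities, and in [4] a uniform step size is obtained by assuming uniform semismoothness. The mesh independence theorem of [5] concerns discretizations of one fixed problem. In [6] sensitivities are bounded independently of the horizon, but such bounds do not make a nonsmooth Newton iteration converge. Indeed, on a quadratic program the corrector is the primal-dual active set method [7]. It converges for P-matrix complementarity problems of order two and can cycle in order three [8], even for strictly convex programs [9].

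In this paper we answer the question in the sense of smoothed analysis [10]. Suppose the constraint bounds carry independent noise of amplitude $\sigma$, and let $D=\|\Delta p\|_3/\sigma$, where $\Delta p$ is the parameter change. For a fixed failure probability we obtain the following step counts.

| Choice of steps | Upper bound | Every stage changes by order one, $\sigma$ fixed |
|---|---|---|
| Uniform grid | $O(1+D^{3/2})$ | $N^{1/2}$, sharp |
| Bisection, in expectation | $O(1+D)$ | $N^{1/3}$, sharp among all grids |

The bounds allow nonlinear dynamics, inexact starting points, arbitrary generalized Jacobians and the regularization of [1]. The exponent three arises because the corrector fails only when three constraints at nearby stages are almost degenerate together.

We use the decay of inverses of banded matrices [11], [6] and a quantitative form of the order-two result of [8]. The idea that noise makes simultaneous near-degeneracies unlikely was used in [12] to count breakpoints of the Lasso path. Here it shows that most breakpoints need not be visited.

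Section II states the problem and Section III collects estimates. Section IV treats one step and Section V the whole path. Section VI gives the lower bounds, and Section VII concludes.

## II. Problem formulation and background

We consider

$$
\min_z\ \sum_{t=1}^N f_t(z_t,z_{t+1},p_t)\quad\text{s.t.}\quad g_t(z_t,z_{t+1},p_t)=0,\quad c_t(z_t,p_t)\le\zeta_t, \tag{1}
$$

where $z_{N+1}$ is absent. A quantity used at every stage, such as a setpoint, is repeated in every $p_t$. The parameter follows $P(\tau)=p^0+\tau\Delta p$, $\tau\in[0,1]$, and this segment is fixed before $\zeta$ is drawn. The components of $\zeta$ are independent and uniform on $[-\sigma,\sigma]$, with $0<\sigma\le1$. They may model uncertain bounds or be added deliberately.

Let $L$ be the Lagrangian, $x=(z,\lambda,v)$ the primal-dual variable and $w=\zeta-c$ the slack. The KKT conditions read $F(x,p)=0$, where $F$ and its generalized Jacobians are

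$$
F=\begin{bmatrix}\nabla_zL\\ g\\ \min(w,v)\end{bmatrix},\qquad
B=\begin{bmatrix}\nabla_z^2L&\nabla_zg^T&\nabla_zc^T\\ \nabla_zg&0&0\\ -\Gamma\nabla_zc&0&I-\Gamma\end{bmatrix}. \tag{2}
$$

Here $\Gamma=\operatorname{diag}(\gamma)$. The weight $\gamma_i$ is $1$ if $v_i>w_i$, is $0$ if $v_i<w_i$, and is arbitrary in $[0,1]$ at a tie. An unmarked norm is the maximum norm.

**Assumption 1 (Uniform strong regularity).** There are a continuous family $x^*(\tau,\zeta)$ of KKT points and a constant $\Lambda=1/\rho\ge1$ such that, for all $\tau$ and $\zeta$:

1. The dimensions of $z_t,p_t,g_t,c_t$ and the magnitudes of the multipliers are at most $\Lambda$. Within distance one of $(z^*,P(\tau))$, the functions $f_t,g_t,c_t$ are $\mathcal C^3$, with partial derivatives of orders one to three bounded by $\Lambda$.
2. The matrix $A$ formed by $\nabla_zg$ and the rows $\nabla_zc_i$ with $w_i^*\le\rho$ satisfies $AA^T\succeq\rho I$.
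3. We have $u^T\nabla_z^2L\,u\ge\rho\|u\|_2^2$ whenever $\nabla_zg\,u=0$ and $\nabla_zc_i\,u=0$ for all $i$ with $v_i^*>\rho$.

These are quantitative versions of the constraint qualification and second order condition assumed in [1]. Similar uniform conditions appear in [6]. Strict complementarity is not required.

Throughout, $C$ and the constants in $O(\cdot)$ and $\lesssim$ depend only on $\Lambda$. Each component of $x$, $F$ and $p$ belongs to a stage, and $|j-k|$ denotes the distance between the stages of the indices $j$ and $k$. A matrix is *banded* if its entries vanish for $|j-k|>1$.

## III. Some estimates for stagewise problems

Fix $x^*=x^*(\tau,\zeta)$. The *margin* of constraint $i$ is $r_i=w_i^*+v_i^*$. Set $\gamma_i^*=1$ if $v_i^*>0$ and $\gamma_i^*=0$ otherwise. Weights $\gamma_i\in[0,1]$ are *admissible* if $\gamma_i=\gamma_i^*$ whenever $r_i>\rho$. We write $B_\gamma$ for the matrix in (2) at $x^*$ with these weights.

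**Proposition 1.**

(a) Let $J$ be a set of constraints with margins at most $\rho$. There is a symmetric $G$ with spectrum in $[1/C,C]$ such that $-\nabla_zc_Je_z=Ge_{v,J}$ for every $e$ annihilated by the rows of $B_{\gamma^*}$ outside $J$.

(b) There are $\mu,\rho_0>0$, depending only on $\Lambda$, such that every banded $B$ whose entries are within $\rho_0$ of an admissible $B_\gamma$ is invertible, with

$$|(B^{-1})_{jk}|\lesssim e^{-\mu|j-k|}. \tag{3}$$

*Proof.* Let $E$ consist of $\nabla_zg$ and the rows $\nabla_zc_i$ with $i\notin J$ and $\gamma_i^*=1$. Let the columns of $Z$ be an orthonormal basis of $\ker E$. Assumption 1 gives $Z^T\nabla_z^2LZ\succeq\rho I$ and

$$\|Z^T\nabla_zc_J^Ty\|_2=\min_{y'}\|\nabla_zc_J^Ty+E^Ty'\|_2\ge\sqrt\rho\,\|y\|_2 .$$

Elimination now yields (a), with $G=\nabla_zc_JZ(Z^T\nabla_z^2LZ)^{-1}Z^T\nabla_zc_J^T$.

For (b), take $J=\{i:r_i\le\rho\}$, suppose $B_\gamma e=b$, and put $y=e_{v,J}$. The same elimination gives $\|e\|_2\lesssim\|y\|_2+\|b\|_2$ and

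$$\Gamma Gy+(I-\Gamma)y=b',\qquad \|b'\|_2\lesssim\|b\|_2 .$$

Hence $(Gy-b')_i(y-b')_i\le0$ for each $i$. Summing gives $y^TGy\le b'^T(Gy+y)$, so $\|B_\gamma^{-1}\|_2\lesssim1$. This bound persists for $B$ when $\rho_0$ is small.

Finally, with $a=\|B\|_2^{-2}$ we have $B^{-1}=a\sum_{k\ge0}(I-aB^TB)^kB^T$. The terms decay geometrically and the $k$th has bandwidth $2k+1$, which proves (3). ∎

**Proposition 2.** There is $\rho_1>0$, depending only on $\Lambda$, with the following properties.

(a) If $\|x-x^*\|\le\rho_1$, then $\|x-x^*\|\lesssim\|F(x,P(\tau))\|\lesssim\|x-x^*\|$.

(b) For every component $j$,

$$|x_j^*(\tau',\zeta')-x_j^*(\tau,\zeta)|\lesssim|\tau'-\tau|\sum_ke^{-\mu|j-k|}|\Delta p_k|+\|\zeta'-\zeta\|.$$

(c) For fixed $\tau$, any set $J$ of three constraints and any $s>0$,

$$\Pr(r_i\le s\text{ for all }i\in J)\lesssim(s/\sigma)^3 .$$

*Proof.* For scalars, $\min(w',v')-\min(w,v)=\gamma(w'-w)+(1-\gamma)(v'-v)$ for some $\gamma\in[0,1]$. Average the derivatives of the smooth functions along the segment joining two points near $(x^*,P(\tau),\zeta)$. This gives

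$$F'-F=B(x'-x)+V(p'-p)+(0,0,\Gamma(\zeta'-\zeta)), \tag{4}$$

where $B$ is as in Proposition 1(b) and $V$ is banded with bounded entries. Part (a) follows. Part (b) follows by applying (4) along a fine subdivision of the segment from $(\tau,\zeta)$ to $(\tau',\zeta')$.

In (c) we may assume $s\le\rho$. Fix $\zeta$ outside $J$. By (b), the range of $\zeta_J$ can be split into $O(1)$ cubes such that (4) applies to any two solutions $x,x'$ from one cube.

Suppose both solutions have margins at most $s$ on $J$. The rows of $B(x'-x)$ outside $J$ vanish. Replace the rows in $J$ by those with $\gamma_i=0$, which is admissible. They give $v_i'-v_i\in[-s,s]$, so (3) implies $\|x'-x\|\lesssim s$. Since $\zeta_J=c_J+w_J$, we obtain $\|\zeta'_J-\zeta_J\|\lesssim s$. The event thus has volume $O(s^3)$ in each cube, and the density of $\zeta_J$ is $(2\sigma)^{-3}$. ∎

## IV. The predictor and corrector steps

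A step of SSPC from $\tau$ to $\tau+h$, started at $x$, consists of

$$
\begin{aligned}
\text{Predictor:}&\quad x^0=x-\hat B^{-1}[F(x,P(\tau))+hV\Delta p],\\
\text{Corrector:}&\quad x^{k+1}=x^k-\hat B_k^{-1}F(x^k,P(\tau+h)).
\end{aligned} \tag{5}
$$

The corrector stops when $\|F\|\le\varepsilon$. Here $V\in\partial_pF(x,P(\tau))$. Each matrix $\hat B$ is (2) at the point where $F$ is evaluated, with $\delta I$ added to its last diagonal block for any $0\le\delta\le\|F\|$.

Call $x$ *accurate at $\tau$* if $\|x-x^*(\tau,\zeta)\|\le\rho_1$ and $\|F(x,P(\tau))\|\le\varepsilon$. Given a radius $\kappa$, a step is *accepted* if:

- $h\|\Delta p\|\le\kappa$;
- the iterates are defined and stay within $\kappa$ of $x$;
- the corrector stops within $K=3\lceil\log_{3/2}\log_2(1/\varepsilon)\rceil$ iterations.

These tests do not require knowledge of $x^*$.

**Theorem 1.** Under Assumption 1 there are $\kappa\in(0,1/4]$ and $C_*$, depending only on $\Lambda$, such that the following hold for $0<\varepsilon\le\kappa$ and $0\le\tau<\tau+h\le1$.

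(a) An accepted step from an accurate point ends at an accurate point.

(b) Outside an event of probability at most

$$C_*\,\frac{h^3\|\Delta p\|_3^3+N\varepsilon^3}{\sigma^3}, \tag{6}$$

the step is accepted for every accurate starting point and every choice of Jacobians and regularization.

*Proof.* See Appendix A. ∎

The exceptional event does not depend on the starting point. We can therefore chain steps even though they all use the same $\zeta$.

## V. A path-following algorithm with adaptive steps

### A. Problems with stage structure

Let $M$ be a power of two. The following procedure is called as TRACK$(x,0,1)$.

> **Algorithm 1: SSPC with bisection**, TRACK$(x,\tau,h)$
>
> 1. Attempt the step (5). If it is accepted, return its result.
> 2. If $h=1/M$, stop and report failure.
> 3. Set $x\leftarrow$ TRACK$(x,\tau,h/2)$.
> 4. Return TRACK$(x,\tau+h/2,h/2)$.

**Theorem 2.** Let Assumption 1 hold, let the initial point be accurate, and put $D=\|\Delta p\|_3/\sigma$. Choose $M$ and $\varepsilon\le\kappa$ so that

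$$C_*\left(D^3/M^2+MN\varepsilon^3/\sigma^3\right)\le\beta<1 . \tag{7}$$

(a) With probability at least $1-\beta$, all $M$ steps of the uniform grid are accepted.

(b) With probability at least $1-\beta$, Algorithm 1 returns a point accurate at $\tau=1$. It attempts $O(1+D)$ steps in expectation, each with at most $K+1$ banded linear solves.

*Proof.* Sum (6) over the $M$ intervals of length $1/M$. This proves (a). It also bounds the failure probability in (b), since every attempt starts at an accurate point and failure requires a rejection on one of these intervals.

The number of attempts is at most one plus twice the number of rejections. Applying (6) to the $2^j$ intervals of length $2^{-j}$ bounds the expected number of rejections by

$$\sum_{j\ge0}\min\{2^j,\;C_*D^34^{-j}\}+2C_*MN\varepsilon^3/\sigma^3\lesssim1+D. \qquad ∎$$

**Remark 1.** A change of the measured state affects one stage, so $D$ is independent of $N$. A setpoint change gives $D$ of order $N^{1/3}$ for fixed $\sigma$.

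The rule of [1] has the form $M=\lceil\|\Delta p\|_2/\kappa'\rceil$. If it is applied to the stacked vector $(p_1,\dots,p_N)$, the first term in (7) is at most $C_*\kappa'^2\|\Delta p\|/\sigma^3$, so one tuning serves every horizon. If the setpoint is counted only once, $M$ does not grow with $N$. Theorem 4 shows that the failure probability can then tend to one.

### B. Problems without stage structure

For bound-constrained quadratic programs, bisection remains efficient without sparsity, with the $\ell^2$ norm in place of the $\ell^3$ norm. Consider

$$\min_{z\in\mathbb R^n}\ \tfrac12z^THz+(p+\xi)^Tz\quad\text{s.t.}\quad-z\le\zeta,\qquad I\preceq H\preceq\Lambda I. \tag{8}$$

In this subsection the components of $\xi$ and $\zeta$ are independent with density $e^{-|s|/\sigma}/(2\sigma)$, and $\delta=\varepsilon=0$.

**Theorem 3.** For problem (8), a step started at the exact solution satisfies, for every $k\ge0$,

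$$\Pr\big(x^k\ne x^*(\tau+h)\big)\le C\,h^2\|\Delta p\|_2^2/\sigma^2+n2^{-k}.$$

*Proof.* See Appendix B. ∎

Run the bisection with no smallest step, accepting when the exact solution is reached within $\lceil\log_2(n/h^2)\rceil$ corrections. The summation used for Theorem 2 shows that it attempts $O(1+\|\Delta p\|_2/\sigma)$ steps in expectation, in any dimension.

## VI. An example attaining the bounds

In (1), take no equality constraints and

$$
f_t=\tfrac12z_t^THz_t+p_t^Tz_t,\qquad c_t=-z_t,\qquad P_t(\tau)=\frac{\sigma\tau}{12}\,\bar q,
$$

$$
H=\begin{bmatrix}6&-3&2\\-3&5&-2\\2&-2&1\end{bmatrix},\qquad \bar q=\begin{bmatrix}-1\\8\\-3\end{bmatrix}.
$$

The leading minors of $H$ are $6,21,1$. Thus Assumption 1 holds with an absolute $\Lambda$, and $D=(540N)^{1/3}/12$. In this section a step *terminates* if the corrector reaches the tolerance after any finite number of iterations.

**Theorem 4.** There is an absolute constant $C$ such that the following hold for this example. Let $\delta=0$ and $\varepsilon\le\sigma/(CN)$, and start from the exact solution.

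(a) The expected number of active set changes is at least $N/C$.

(b) All steps of the uniform grid with $M\le N$ intervals terminate with probability at most $\exp(-N/(CM^2))$.

(c) Let $a\ge1$. With probability at least $1-Ce^{-a^3/C}$, every grid whose steps all terminate has at least $N^{1/3}/(2a)$ intervals. The grid may depend on $\zeta$.

The update rule of [1] gives $\delta=0$ throughout when the initial point is exact.

*Proof.* By homogeneity we rescale to $\sigma=12$. Stationarity at stage $t$ reads $v=Hw+q_t(\tau)$, where $q_t(\tau)=\tau\bar q-H\zeta_t$. We have $\det H=1$, $H^{-1}\bar q=(3,-1,-11)^T$ and $\|H^{-1}\|=31$. Hence, for each $\tau\in[0,1]$, the vectors $q_t(\tau)$ are independent and have density $24^{-3}$ on $\{\|q\|\le1/31\}$.

For $q=\bar q$ the corrector has the following cycle.

| $\{i:\gamma_i=1\}$ | $w$ | $v$ | Next set |
|---|---|---|---|
| $\{1,2,3\}$ | $(0,0,0)$ | $(-1,8,-3)$ | $\{2\}$ |
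| $\{2\}$ | $(-5/2,0,8)$ | $(0,-1/2,0)$ | $\{1\}$ |
| $\{1\}$ | $(0,-2,-1)$ | $(3,0,0)$ | $\{1,2,3\}$ |

All comparisons are strict and all residuals are at least $2$. So there is $\omega\in(0,1/31)$ such that the same cycle occurs, with residuals at least $h$, whenever $\|q-h\bar q\|\le\omega h$.

Let $1/N\le h\le1$, and suppose that some stage satisfies

$$q_t(\tau)\in(\omega h/4,\ \omega h)^3. \tag{9}$$

The solution of this stage is $w=0$, $v=q_t(\tau)$. Since $H\succ0$, the matrices (2) of a stage are nonsingular for all weights, so (4) gives a global error bound. For large $C$, any point with residual at most $\varepsilon$ therefore selects the set $\{1,2,3\}$ at this stage.

A step of length $h'\ge h$ has target $q_t(\tau)+h'\bar q$, so its predictor lands on the cycle. Thus (9) prevents every step from $\tau$ of length at least $h$ from terminating.

(a) With constant probability a stage satisfies (9) for $\tau=0$ and $h=1$. Its three constraints are then active at $\tau=0$. They are not all active at $\tau=1$, because $q_t(1)$ has a negative component.

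(b) Take $h=1/M$. For one stage, the events (9) at the $M$ starting points are disjoint, and each has probability $(\omega h/32)^3$. Independence of the stages gives the claim.

(c) Let $h_0=aN^{-1/3}$. For each $h=2^jh_0\le1$, cover $[0,1)$ by consecutive cells of length $\omega h/32$. Call a cell *blocked* if, at its left endpoint, some $q_t$ lies in $(\omega h/2,3\omega h/4)^3$. Since $\|\bar q\|=8$, condition (9) then holds throughout the cell. A cell is unblocked with probability at most $\exp(-N(\omega h/96)^3)$.

A terminating step with length in $[h,2h)$ must start in an unblocked cell, and a grid starts at most one such step per cell. Hence, for every grid, the terminating steps of length at least $h_0$ have total length at most

$$X=\sum_h2h\cdot\#\{\text{unblocked cells at level }h\}.$$

We have $\mathbb EX\lesssim\sum_j\exp(-8^j(\omega a/96)^3)\lesssim e^{-a^3/C}$. By Markov's inequality, $X\le1/2$ with the stated probability. Covering the remaining length takes at least $1/(2h_0)$ steps. ∎

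## VII. Conclusions

On uniformly regular stagewise problems with noisy bounds, the work of SSPC is governed by the $\ell^3$ length of the parameter change. For a change affecting the whole horizon, bisection reduces the worst-case step count from $N^{1/2}$ to $N^{1/3}$, and no other step size rule improves this order.

The lower bounds concern SSPC along a straight segment, and do not apply to other algorithms. The upper bounds do not cover dependent active constraints, or parameters that depend on the same noise through feedback. It remains open whether the exponent two in Theorem 3 can be raised to three.

## Appendix

### A. Proof of Theorem 1

Put $\nu=\mu/9$. An *envelope* is a sequence $\alpha_t\in(0,1]$ with $\alpha_t\le e^{\nu|t-t'|}\alpha_{t'}$ for all stages $t,t'$. We write $\alpha_j$ for its value at the stage of $j$. By (3), the inverses in Proposition 1(b) preserve componentwise bounds $O(\alpha)$.

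Margins now refer to $x^*=x^*(\tau+h,\zeta)$, and $e^k=x^k-x^*$. We let the corrector run without its stopping test.

**Proposition 3.** There are $C_1$ and $\theta_0\in(0,1/2]$, depending only on $\Lambda$, with the following property. Let $\alpha$ be an envelope, $0<\theta\le\theta_0$ and $R=\log(1/\theta)/(8\nu)$. Call constraint $i$ *critical* if $r_i\le C_1\theta\alpha_i$. Suppose no stage has three critical constraints within distance $3R$. Then $|e^0|\le\theta\alpha$ implies

$$|e^1|,|e^2|\lesssim\theta\alpha,\qquad |e^3|\le\theta^{3/2}\alpha .$$

*Proof.* Let $\gamma^k$ be the weights chosen at $x^k$, and put $s_i^k=|\gamma_i^k-\gamma_i^*|$. Let $b^k$ have the entries

$$b_i^k=\gamma_i^kw_i^*+(1-\gamma_i^k)v_i^*=s_i^kr_i$$

in the complementarity rows and zeros elsewhere.

Suppose $|e^k|\lesssim\theta\alpha$. For small $\theta_0$ the matrix $\hat B_k$ satisfies (3), since $\delta\lesssim\|e^k\|$. Taylor's theorem gives $\hat B_ke^{k+1}=-b^k+O(\theta^2\alpha)$. Moreover, $s_i^k\ne0$ requires

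$$r_i\le|w_i^k-w_i^*|+|v_i^k-v_i^*|\lesssim\theta\alpha_i .$$

Hence $|e^{k+1}|\lesssim\theta\alpha$. Apply this for $k=0,1,2$, and choose $C_1$ so that these $s^k$ are supported on critical constraints. Decrease $\theta_0$ so that $C_1\theta_0\le\rho$. As $\hat B_k-B_{\gamma^k}$ is banded with entries $O(\theta)$,

$$B_{\gamma^k}e^{k+1}=-b^k+O(\theta^2\alpha),\qquad k=0,1,2. \tag{10}$$

*Reduction to two constraints.* Fix a stage $t$. Let $J$ contain the critical constraints reachable from $t$ by hops of length at most $R$ through critical constraints. If $|J|\ge3$, three of them lie within $3R$ of $t$. So $|J|\le2$, and $J$ lies within $2R$ of $t$. Every other critical constraint is farther than $R$ from both $t$ and $J$.

Let $\tilde\gamma^k$ equal $\gamma^k$ on $J$ and $\gamma^*$ elsewhere. Let $\tilde b^k$ equal $b^k$ on $J$ and zero elsewhere, and define

$$\tilde e^{k+1}=-B_{\tilde\gamma^k}^{-1}\tilde b^k .$$

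By (10), $B_{\tilde\gamma^k}(e^{k+1}-\tilde e^{k+1})$ is $O(\theta\alpha)$ in the critical rows outside $J$ and $O(\theta^2\alpha)$ in all other rows. For $j$ at stage $t$ or at a stage meeting $J$, (3) gives

$$|e_j^{k+1}-\tilde e_j^{k+1}|\lesssim\alpha_j\big(\theta^2+\theta e^{-(\mu-\nu)R}\big)\lesssim\theta^{7/4}\alpha_t=:\eta . \tag{11}$$

Here we used $e^{-(\mu-\nu)R}=\theta$ and $e^{2\nu R}=\theta^{-1/4}$.

It now suffices to show that $s_i^2r_i\lesssim\eta$ for $i\in J$, where the superscript is the iteration index. Indeed, then $\|\tilde e^3\|\lesssim\eta$, and (11) gives $|e_j^3|\le C\theta^{7/4}\alpha_t\le\theta^{3/2}\alpha_t$ at stage $t$ for small $\theta_0$.

*Analysis of two constraints.* Consider the linearized values

$$\tilde w=w_J^*-\nabla_zc_J\tilde e_z^{k+1},\qquad \tilde v=v_J^*+\tilde e_{v,J}^{k+1}.$$

Set $(u_i,y_i)=(\tilde w_i,\tilde v_i)$ if $\gamma_i^*=1$, and $(u_i,y_i)=(\tilde v_i,\tilde w_i)$ otherwise. Write $r=r_J$. By Proposition 1(a), $(u,y-r)$ lies in a fixed subspace of dimension $|J|$ on which

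$$u^T(y-r)\gtrsim\|u\|_2^2+\|y-r\|_2^2 .$$

This subspace is therefore a graph:

$$y=r+Qu,\qquad \|Q\|_2\lesssim1,\qquad u^TQu\gtrsim\|u\|_2^2 . \tag{12}$$

The rows in $J$ state that $(1-s_i)u_i+s_iy_i=0$, with $s=s^k$. Putting $d=y-u$ and $S=\operatorname{diag}(s)$, we get

$$(I-S+QS)d=r. \tag{13}$$

By (11) and the rule for choosing weights, $s_i^{k+1}=0$ whenever $d_i>C\eta$.

If $\|r\|$ is at most a large constant times $\eta$, we are done. Otherwise suppose first that $|J|=2$. Since $r\ge0$ and $r^TQ^{-1}r\gtrsim\|r\|^2$, we can label $J$ so that $r_1\gtrsim\|r\|$ and $(Q^{-1}r)_1\gtrsim\|r\|$. The determinant in (13) is a convex combination of $1,Q_{11},Q_{22},\det Q$, all of which lie in $[1/C,C]$. Cramer's rule gives, for every $s$,

$$d_1=\frac{(1-s_2)r_1+s_2\det Q\,(Q^{-1}r)_1}{\det(I-S+QS)}\gtrsim\|r\| .$$

Hence $s_1^1=s_1^2=0$. For $k=1$, equation (13) then gives $d_2=r_2/(1-s_2+Q_{22}s_2)\gtrsim r_2$. So either $r_2\lesssim\eta$ or $s_2^2=0$, as required. This last argument also handles $|J|=1$, and the case $J=\emptyset$ is immediate. ∎

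We now prove Theorem 1. By Proposition 2, an accepted step from an accurate point ends within $\kappa+C\varepsilon+C\kappa$ of $x^*$. This is at most $\rho_1$ for small $\kappa$, which proves (a).

For (b), define the deterministic sequence

$$\alpha_t=C_0\Big(\varepsilon+h\max_ke^{-\nu|t-k|}|\Delta p_k|\Big).$$

By (3) and Proposition 2, each of $x-x^*(\tau,\zeta)$, $x^0-x$ and $x^*-x^*(\tau,\zeta)$ is componentwise $O(\alpha/C_0)$. Fix $C_0$ so that $|e^0|\le\theta_0\alpha$. Then

$$\sum_t\alpha_t^3\lesssim h^3\|\Delta p\|_3^3+N\varepsilon^3 .$$

We may assume that $\|\alpha\|$ is below any prescribed constant depending on $\Lambda$, since otherwise (6) exceeds one for large $C_*$. In particular, $\alpha$ is an envelope.

Let $\theta_m=\theta_0^{(3/2)^m}$, with corresponding radii $R_m$. At level $m$, a critical constraint within $3R_m$ of stage $t$ has margin at most $C_1\theta_m^{5/8}\alpha_t$. By Proposition 2(c), the hypothesis on critical constraints in Proposition 3 fails at some level with probability at most

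$$C\sum_m\sum_t(1+R_m)^3\theta_m^{15/8}\frac{\alpha_t^3}{\sigma^3}\lesssim\frac1{\sigma^3}\sum_t\alpha_t^3 .$$

Outside this event, induction gives $|e^{3m}|\le\theta_m\alpha$ for all $m$ and $\|x^k-x\|\lesssim\|\alpha\|$ for all $k$. Since $\|\alpha\|$ is small, the radius tests hold and $\|F(x^{3m},P(\tau+h))\|\le2^{-(3/2)^m}$. The step is accepted. ∎

### B. Proof of Theorem 3

Rescale so that $\sigma=1$, and let $p=P(\tau+h)$.

*Distribution of the margins.* At the target solution,

$$(\xi_i,\zeta_i)=\begin{cases}\big(r_i-(Hz^*+p)_i,\ -z_i^*\big),&i\text{ active},\\ \big(-(Hz^*+p)_i,\ r_i-z_i^*\big),&i\text{ inactive}.\end{cases}$$

For each active set this is an invertible affine change of variables, and each $r_i$ enters exactly one factor of the joint density. Condition on the active set and on $z^*$. The $r_i$ are then independent, with densities proportional to $e^{-|r_i-\mathrm{const}|}$ on $(0,\infty)$. These densities are at most one.

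Exchange slacks and multipliers as in (12), now for all constraints. Stationarity reads $y=r+Qu$ at the target and $y=r+a+Qu$ at the start. Here $Q$ and $a$ depend only on the active set, and $\|a\|_2\lesssim h\|\Delta p\|_2$. We may assume that $\|a\|_2\le1/16$.

Put $\alpha=|a|$, $W_{ii}=0$ and $W_{ij}=|Q_{ij}|/Q_{jj}$ for $i\ne j$. The rows and columns of $W$ have Euclidean norm $O(1)$.

*A sufficient condition for convergence.* Suppose that for $\ell=1$ the system

$$m=(4\phi-r)_+,\qquad\phi=\ell\alpha+Wm \tag{14}$$

has a finite solution. On $U_0=\{i:r_i\le\phi_i\}$ we have $m\ge3\phi>0$, so $W(1_{U_0}\phi)\le(\phi-\alpha)/3$. Considering $\max_{i\in U_0}|\chi_i|/\phi_i$ shows that, for any vector $\chi$ and $\theta>0$,

$$|\chi|\le W\big(1_{U_0}(\theta\phi+|\chi|)\big)\quad\Longrightarrow\quad|\chi|\le\theta(\phi-\alpha)/2. \tag{15}$$

Write $\chi_i=\sum_{j\ne i}Q_{ij}u_j$. Solve the starting complementarity problem on $U_0$, with $u=0$ elsewhere. This is possible because $Q$ has positive definite symmetric part. On $U_0$ we have $Q_{ii}u_i=(-r_i-a_i-\chi_i)_+\le\phi_i+|\chi_i|$. So (15) applies with $\theta=1$ and gives $r_i+a_i+\chi_i>0$ outside $U_0$. This point is therefore the starting solution, and the predictor uses a vector $s=|\gamma-\gamma^*|$ supported in $U_0$.

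Since all pieces of $F$ are affine, the predictor and corrector outputs satisfy $y=r+Qu$ and $(1-s_i)u_i+s_iy_i=0$. Thus $u$ vanishes off the support of $s$, $Q_{ii}|u_i|\le r_i+|\chi_i|$, and $y_i-u_i$ has the sign of $r_i+\chi_i$. If $s$ is supported in $\{r\le\theta\phi\}$ with $\theta\le1$, then (15) shows that the next $s$ is supported in $\{r\le\theta\phi/2\}$. Consequently,

$$x^k=x^*\quad\text{whenever}\quad 2^{-k}\|\phi\|<\min_ir_i . \tag{16}$$

*Solvability of (14).* Let $m(\ell)\in[0,\infty]^n$ be the least solution, obtained by iteration from zero. It is nondecreasing and left continuous in $\ell$, and nonincreasing in $r$. Fix a small $\rho_2\le1/16$. Call $\ell\in[0,1]$ *good* if

$$\|m(\ell)\|_1\le\rho_2\quad\text{and}\quad\|W_{UU}\|_F\le\rho_2,\qquad U=\operatorname{supp}m(\ell),$$

where $\|\cdot\|_F$ is the Frobenius norm. The good values form an interval $[0,T]$. From now on $m,\phi,U$ are evaluated at $T$, and $\bar U=\{i:r_i\le4\phi_i\}$. For small $\rho_2$,

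$$\|\phi\|_2\le\|a\|_2+C\|m\|_1\le1/8. \tag{17}$$

If $\|m\|_1<\rho_2$ and $\|W_{\bar U\bar U}\|_F\le\rho_2$, then $T=1$. Otherwise, for $\ell$ slightly above $T$, adding $4(\ell-T)(I-4W_{\bar U\bar U})^{-1}\alpha_{\bar U}$ to $m_{\bar U}$ would solve (14), making $\ell$ good.

We estimate these two norms by a leave-one-out argument. For $|J|\le2$, a superscript $J$ denotes the same construction with $r_J=\infty$. Then $T^J\ge T$, and $\Phi_J=\|\phi_J^J(T^J)\|_2$ is independent of $r_J$.

The vector $\Delta=m-m^J(T)$ is nonnegative and supported in $U$. It equals $m$ on $J$ and satisfies $\Delta\le4W\Delta$ elsewhere. Hence $\|\Delta\|_2\le2\|m_J\|_2$. Since $\phi=\phi^J(T)+W\Delta$ and $m$ vanishes off $U$,

$$\|m_J\|_2\le4\Phi_J+8\rho_2\|m_J\|_2 .$$

It follows that $\|m_J\|_2\le8\Phi_J$, and then $\|\phi_J\|_2\lesssim\Phi_J$.

Conversely, with probability at least $1/4$, independently of $\Phi_J$, all $r_i$ with $i\in J$ exceed $1/2$. By (17) for the modified system, the two constructions then coincide. Therefore $\mathbb E\Phi_J^2\le4\,\mathbb E\|\phi_J\|_2^2$.

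Integrating over $r_J$, whose densities are at most one, now gives for $i\ne j$

$$\mathbb Em_i\le\mathbb E(C\Phi_{\{i\}}-r_i)_+\lesssim\mathbb E\phi_i^2,\qquad \Pr(i,j\in\bar U)\lesssim\mathbb E\Phi_{\{i,j\}}^2\lesssim\mathbb E(\phi_i^2+\phi_j^2).$$

Summing, and using the row and column bounds on $W$, we obtain

$$\mathbb E\|m\|_1+\mathbb E\|W_{\bar U\bar U}\|_F^2\le C\,\mathbb E\|\phi\|_2^2\le C'\big(\|a\|_2^2+\rho_2\,\mathbb E\|m\|_1\big),$$

with $C'$ independent of $\rho_2$. Take $\rho_2\le1/(2C')$ and absorb the last term. Markov's inequality yields $\Pr(T<1)\lesssim\|a\|_2^2$. The theorem follows from (16), (17) and $\Pr(\min_ir_i\le2^{-k})\le n2^{-k}$. ∎
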